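# Offline LP Rounding for Online Bandit Clustering: A $(2+\varepsilon)$-Approximation from Cost Feedback Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit $k$-median clustering, a learner repeatedly opens at most $k$ of $m$ candidate centers. It then observes one number, the total distance from $n$ unseen random points to the open centers. Local search can be run with this feedback, but swap neighborhoods of constant size cannot guarantee a factor below 3. The offline algorithms that do better inspect individual points.

We show that the total cost alone suffices for a factor of $2+\varepsilon$. In any bounded metric space, a polynomial-time algorithm has $(2+\varepsilon)$-regret at most $n\,m^{O_\varepsilon(1)}$, for every $k$ and every horizon $T$. The previous guarantee had a factor of about 5 and grew as $\log^3T$. The main step is to measure an approximate subgradient of the $k$-median linear program by playing feasible integral solutions. The same regret bound holds against an adversary if $(1+\varepsilon)k+O_\varepsilon(1)$ centers may be opened.

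## 1 Introduction

A central aim of work on combinatorial bandits is to carry offline approximation guarantees over to learners that see only the cost of their own decisions. Conversions are known for linear objectives [10] and for robust greedy algorithms [12]. Benadè, Das and Lavastida [2] recently added local search, in the stochastic setting.

Greedy and local search methods suit bandit feedback because they work by comparing objective values. Many stronger approximation algorithms instead optimize an auxiliary quantity, such as a linear program or a potential function. A bandit learner never observes that quantity. The discussion in [2] asks whether such potentials can be used online.

The NP-hard application in [2], metric $k$-median, shows what is at stake. Their factor tends to 5 as the number of points grows. Exchanging $p$ centers at a time has locality gap exactly $3+2/p$ [1], so larger swaps stop at 3. With the points in hand, Cohen-Addad, Grandoni, Lee, Schwiegelshohn and Svensson obtain $2+\varepsilon$ [4]. This leads to the question studied here:

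> *Can a learner that never sees a point, only the total cost of feasible solutions, attain the guarantee of LP-based clustering?*

### 1.1 Approach and Results

**Theorem 1.1 (informal version of Theorems 3.1 and 4.1).** *Fix $\varepsilon>0$. Stochastic bandit $k$-median, in any metric space of diameter at most 1, has a polynomial-time algorithm that never opens more than $k$ centers and satisfies*
$$\mathbb E[\text{cost of the first }T\text{ rounds}]\le(2+\varepsilon)\,T\cdot\mathrm{OPT}+n\,m^{O_\varepsilon(1)}\qquad\text{for all }T.$$
*With $(1+\varepsilon)k+O_\varepsilon(1)$ centers, the corresponding bound holds for adversarially chosen points.*

The learner needs the distances between the candidate centers and nothing else about the space. The exponent of $m$ does not depend on $k$, whereas treating each solution as an arm requires $\binom mk$ arms. To my knowledge, no factor below 3 was known with polynomial regret in general metric spaces.

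The proof has four parts.

1. **Making room.** Either a local optimum $B$ is nearly optimal, or some nearly optimal solution differs from $B$ in $O(K)$ centers and has $\Omega(\varepsilon^2K)$ centers to spare, for a large $K$.
2. **Rounding without the points.** A fractional solution within $\ell_1$ distance $O(K)$ of $B$ can be rounded using only distances between centers. Rounding loses a factor of 2 and adds $O(K^{2/3})$ centers, which the spare ones absorb.
3. **Measuring the LP.** A signed combination of the costs of feasible solutions gives an approximate LP subgradient. This is the main new step. Its error is a small fraction of the LP value plus OPT, however small these are compared with the diameter.
4. **Budgeting by cost.** Each stage of play ends when it has spent a fixed cost. This removes the dependence on $T$.

### 1.2 Additional Related Work

**Offline clustering.** Jain, Mahdian and Saberi [9] obtained the factor 2 for the Lagrangian relaxation and proved hardness below $1+2/e$. The potential-based local search of [5] goes below 3, but it uses each point's two smallest distances.

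Two of our steps adapt offline ideas. Lemma 3.3 is a variant of the isolation and deletion argument of Cohen-Addad, Klein and Mathieu [6]. The rounding rule of Lemma 3.4 and its factor-2 potential follow the iterative rounding of Byrka, Guo, Hu, Li, Wan and Wang [3], who also derive an offline $(2+\varepsilon)$-approximation. We use a continuous-time version whose number of centers has a short variance bound. Both lemmas are proved in full.

**Online learning.** Gradient methods on fractional clusterings were used by Fotakis, Piliouras and Skoulakis [8], with the points revealed after each round. As noted in [2], the bandit problem is linear in the distribution of the points. That representation has one coordinate per possible location, and we allow infinitely many locations. Bandit submodular maximization, for example [14], approximates the savings over a baseline, which gives no multiplicative bound on cost. Our use of polynomials to combine probabilities of unions is in the spirit of Linial and Nisan [11].

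### 1.3 Roadmap

Section 2 gives the model and three known results. Section 3 presents and analyzes the stochastic algorithm. Section 4 treats adversarial points, and Section 5 discusses what remains open.

## 2 Preliminaries

Let $(\mathcal M,d)$ be a metric space of diameter at most 1. Let $F\subseteq\mathcal M$ contain $m\ge2$ candidate centers with known pairwise distances, and let $1\le k\le m$. A set $S\subseteq F$ is *feasible* if $1\le|S|\le k$.

In round $t$ the learner chooses a feasible $S_t$. A tuple $Z_t$ of $n$ points is drawn from an unknown distribution, independently of the past and of $S_t$. The learner observes only
$$\mathsf{Cost}(S_t,Z_t)=\sum_{z\in Z_t}d(z,S_t).$$
Let $\mu$ be the law of a uniformly chosen entry of $Z_t$, and put
$$f(S)=\mathbb E_{z\sim\mu}\,d(z,S),\qquad \mathrm{opt}=\min_{S\text{ feasible}}f(S),\qquad \mathrm{OPT}=n\cdot\mathrm{opt}.$$
For a random set $\mathcal S$, write $f(\mathcal S)$ for the expected value of $f$. Running times are expected numbers of arithmetic operations.

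**Definition 2.1 ($\gamma$-regret).** The $\gamma$-regret after $T$ rounds is $\sum_{t\le T}\mathbb E\,\mathsf{Cost}(S_t,Z_t)-\gamma\,T\cdot\mathrm{OPT}$.

**Definition 2.2 (query).** A *query* is an efficiently samplable random feasible set $\mathcal S$. An answer is *$\tau$-accurate* if it lies in $[(1-\tau)f(\mathcal S),(1+\tau)f(\mathcal S)]$.

**Balls.** Let $A(z,r)=\{i\in F:d(z,i)\le r\}$. For $\phi:2^F\to\mathbb R$, define
$$\langle\phi\rangle=\mathbb E_{z\sim\mu}\int_0^1\phi(A(z,r))\,dr .$$
Let $e_S(A)=\mathbf 1\{A\cap S=\emptyset\}$ and $e_i=e_{\{i\}}$. Then
$$e_Se_{S'}=e_{S\cup S'},\qquad\text{and}\qquad f(S)=\langle e_S\rangle\ \text{ for }S\neq\emptyset.\tag{1}$$

**Fractional solutions.** For $y\in[0,1]^F$ write $y(A)=\sum_{i\in A}y_i$, and assume $y(F)\ge1$. For $z\in\mathcal M$, let $x_z\le y$ be the probability vector formed by the unit of $y$-mass nearest to $z$. Define
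$$r_z=\min\{r:y(A(z,r))\ge1\},\qquad c_z=\sum_ix_{z,i}\,d(z,i)=\int_0^{r_z}\bigl(1-y(A(z,r))\bigr)\,dr.\tag{2}$$
Both $r_z$ and $c_z$ are 1-Lipschitz in $z$. The objective of the standard linear program is $\mathrm{LP}(y)=\mathbb E_{z\sim\mu}\,c_z$.

We use three known results.

**Theorem 2.3 (Arya et al. [1]).** *For any $B,O\subseteq F$ of equal size $k'$, there are $k'$ pairs $(b,o)\in B\times O$ for which the changes $f(B-b+o)-f(B)$ sum to at most $5f(O)-f(B)$.*

This is proved in [1] for finitely many points. It extends to $\mu$ by taking limits of empirical measures.

**Theorem 2.4 (Dagum, Karp, Luby and Ross [7]).** *Let $\tau,\delta\in(0,1)$ and $\Upsilon=1+4(e-2)(1+\tau)\tau^{-2}\ln(2/\delta)$. Draw i.i.d. variables in $[0,1]$ with mean $a>0$ until their sum reaches $\Upsilon$, and let $N$ be the number of draws. Then $|\Upsilon/N-a|\le\tau a$ with probability at least $1-\delta$.*

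**Theorem 2.5 (Stone [13]).** *Fix $a>0$. Every continuous function on $[0,\infty)$ that vanishes at infinity is a uniform limit of functions $P(u)e^{-au}$ with $P$ a polynomial.*

## 3 Stochastic Bandit Clustering from Offline LP Rounding

Fix $0<\varepsilon\le1/100$. We prove a factor of $2+O(\varepsilon)$ with an absolute implied constant. Rescaling $\varepsilon$ then gives the stated theorems.

Algorithm 1 accesses $f$ only through queries. It finds a local optimum $B$ and tries each value of $K$, the number of centers of $B$ that should change. For each $K$ it runs a subgradient method on fractional solutions near $B$ and rounds every iterate. Its three subroutines, LocalSearch, Round and Measure, are given in Lemmas 3.2, 3.4 and 3.6.

Set $\theta=\varepsilon^2/144$, and take the constants $h_0$ and $C$ from Lemma 3.6. Let
$$\Lambda=\lceil(2m)^C\rceil,\qquad \tau=\min\Bigl\{\frac{\varepsilon}{10k},\frac{\varepsilon}{2\Lambda^2}\Bigr\},\qquad\sigma=\frac{\varepsilon}{4\Lambda^2}.$$
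Choose an integer $K_0\ge1$, depending only on $\varepsilon$, such that for all $K>K_0$ the integer $h=\lfloor\varepsilon^2K/12\rfloor$ satisfies
$$h\ge h_0,\qquad h\ge\varepsilon^2K/24,\qquad 4(4K)^{2/3}\le\varepsilon h.\tag{3}$$

**Algorithm 1 (clustering from queries).**

1. Let $B=\mathrm{LocalSearch}(k,K_0)$, and make $B$ a candidate.
2. For $K=K_0+1,\dots,k$, set $h=\lfloor\varepsilon^2K/12\rfloor$ and do the following.
   - Let $Q_0=\mathrm{LocalSearch}(k-h,1)$. Choose $Q\subseteq B$ of size $k-h$ that contains a nearest point of $B$ to each point of $Q_0$.
   - Let $Y=\{y\in[0,1]^F:y(F)=k-h,\ y(F\setminus B)\le K\}$, and start at $y=\mathbf 1_Q$.
   - Repeat $\lfloor m/\sigma^2\rfloor+1$ times:
     - Obtain $\bar y$ by rounding each entry of $y$ up to a multiple of $1/m$.
     - Add as a candidate the random set $\mathrm{Round}(\bar y,4K)$, conditioned on having at most $k$ centers.
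     - Let $(a_j,\mathcal S_j)_j=\mathrm{Measure}(\bar y,Q,h)$. Query each $\mathcal S_j$, with answer $\hat f_j$, and set $\hat v=\sum_ja_j\hat f_j$.
     - If $\hat v\ne0$, replace $y$ by the Euclidean projection of $y+\sigma\hat v/\|\hat v\|_2$ onto $Y$.
3. Query all candidates and return the one with the smallest answer.

Proposition 3.7 gives a bound $q=m^{O_\varepsilon(1)}$ on the number of queries when the answers are $\tau$-accurate. Let $\Upsilon$ be as in Theorem 2.4 with $\delta=\varepsilon/q$. Let $X=(q(\Upsilon+1)+1)/\varepsilon^3$.

**Algorithm 2 (bandit clustering).** Divide all observed costs by $n$, and repeat the following epoch forever.

1. Run Algorithm 1. Answer each query by playing fresh samples of it and applying the stopping rule of Theorem 2.4. Abandon the epoch if more than $q$ queries are requested.
2. Play fresh samples of the returned candidate until their total cost reaches $X$.

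**Theorem 3.1.** *Algorithm 2 plays only feasible sets and takes time $m^{O_\varepsilon(1)}$ per round. For every distribution of the points and every $T$, its $(2+O(\varepsilon))$-regret is at most $n\,m^{O_\varepsilon(1)}$.*

### 3.1 Analysis

#### 3.1.1 Making Room with Local Search

The procedure $\mathrm{LocalSearch}(k',p)$ starts from any set of $k'\le k$ centers. It queries the current set $B$ and every $k'$-set $B'$ with $|B'\setminus B|\le p$. It moves to such a neighbor if that neighbor's answer is less than $1-\varepsilon/(2k)$ times the answer for $B$. If there is none, it stops.

**Lemma 3.2.** *With $\tau$-accurate answers, $\mathrm{LocalSearch}(k',p)$ makes $m^{O(p)}/\varepsilon$ queries. Its output $B$ satisfies $f(B')\ge(1-\varepsilon/k)f(B)$ for every neighbor $B'$, and $f(B)\le6\min_{|O|=k'}f(O)$.*

*Proof.* Since $\tau\le\varepsilon/(10k)$, each move multiplies $f$ by at most $1-\varepsilon/(4k)$, and the first inequality holds at termination. Theorem 2.3 then gives $(1-\varepsilon)f(B)\le5f(O)$.

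It remains to count moves. Let $O$ be an optimal $k'$-set, and let $w_o$ be the $\mu$-mass of the cluster of $o\in O$. Put $\varphi(S)=f(O)+\max_{o}w_o\,d(o,S)$. The triangle inequality gives
$$f(S)\le f(O)+\sum_ow_o\,d(o,S),\qquad w_o\,d(o,S)\le f(O)+f(S).$$
Hence $f(S)\in[\varphi(S)/3,\ k\varphi(S)]$ for every $k'$-set $S$. The function $\varphi$ takes at most $km$ values. Each of the corresponding intervals contains the costs of at most $1+(4k/\varepsilon)\ln(3k)$ iterates. ∎

**Lemma 3.3.** *Let $B$ be the output of $\mathrm{LocalSearch}(k,K_0)$ with $\tau$-accurate answers. There is $K\in\{0,\dots,k\}$ such that, for every integer $0\le h\le\varepsilon^2K/12$, some $O'\subseteq F$ satisfies*
$$|O'|=k-h,\qquad|O'\setminus B|\le K,\qquad f(O')\le(1+42\varepsilon)\,\mathrm{opt}.$$

*Proof.* Let $O$ be an optimal $k$-set, and put $\delta_o=d(o,B)$ for $o\in O$. Call $o$ *loose* if $d(o,O-o)\le2\delta_o/\varepsilon$, and *tight* otherwise.

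The closed balls of radius $\delta_o/\varepsilon$ around the tight centers are disjoint, and each meets $B$. Call a tight $o$ *paired* if its ball contains exactly one point $b_o$ of $B$. Let $K$ be the number of unpaired centers of $O$. Exactly $K$ points of $B$ lie outside the paired balls, and every other tight ball contains at least two of them. So at least $K/2$ centers are loose.

*Deleting $h$ centers.* Let the price of $o$ be $d(o,O-o)$ times the mass of its cluster. For $z$ in that cluster, $\delta_o\le d(z,O)+d(z,B)$. The loose centers therefore have total price at most $(2/\varepsilon)(f(O)+f(B))\le14\,\mathrm{opt}/\varepsilon$.

Join each loose center to one nearest other center of $O$. This graph has out-degree at most one, so it is 3-colorable. Some color class contains at least $K/6$ loose centers. Delete the $h$ cheapest of these to obtain $O^-$. Their chosen neighbors survive, so $f$ increases by at most their total price. Since $6h\le\varepsilon^2K/2$,
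$$f(O^-)\le(1+7\varepsilon)\,\mathrm{opt}.$$

*Replacing paired centers.* Obtain $O'$ from $O^-$ by replacing each paired $o$ with $b_o$. The two size claims follow. We show that every $z$ satisfies
$$d(z,O')\le(1+3\varepsilon)\,d(z,O^-)+4\varepsilon\,d(z,B)+\sum_{o\text{ paired}}\bigl[d(z,B)-d(z,B-b_o+o)\bigr].\tag{4}$$

Suppose first that $d(z,o)\le\delta_o/(3\varepsilon)$ for some paired $o$. Then $o$ and $b_o$ are within $2\delta_o/(3\varepsilon)$ of $z$, and all other points of $B\cup O$ are farther away. The summand for $o$ equals $d(z,b_o)-d(z,o)=d(z,O')-d(z,O^-)$. All other summands vanish, so (4) holds.

Otherwise $\delta_o<3\varepsilon\,d(z,o)$ for every paired $o$, and thus $d(z,O')\le(1+3\varepsilon)d(z,O^-)$. Fix a nearest point of $B$ to $z$. A summand can be negative only if $b_o$ is that point, and it is then at least $-\delta_o$. In that case $\delta_o\le3\varepsilon(d(z,B)+\delta_o)$, so $\delta_o\le4\varepsilon\,d(z,B)$. Again (4) holds.

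By Lemma 3.2, the sum in (4) has expectation at most $\varepsilon f(B)$. Therefore
$$f(O')\le(1+3\varepsilon)(1+7\varepsilon)\,\mathrm{opt}+30\varepsilon\,\mathrm{opt}\le(1+42\varepsilon)\,\mathrm{opt}.\qquad∎$$

#### 3.1.2 Analysis of the Round Subroutine

**Lemma 3.4.** *Let $y\in[0,1]^F$ with $y(F)\ge1$, and let $V\ge\max\{1,\sum_iy_i(1-y_i)\}$. From $y$, $V$ and the distances in $F$, one can sample in polynomial time a nonempty set $S=\mathrm{Round}(y,V)$ with*
$$\mathbb E\,d(z,S)\le2c_z\ \text{ for all }z\in\mathcal M,\qquad\mathbb E\,(|S|-y(F))^+\le4V^{2/3}.$$

*Proof.* Each center is *open*, *alive* or *discarded*, and its mass $a_i$ is $1$, $y_i$ or $0$ accordingly. Initially one arbitrary center is open. Every other center is alive if $y_i>0$ and discarded otherwise.

In a given state, each alive $i$ selects the unit of $a$-mass nearest to it, starting with its own. Let $w_{ji}\in[0,1]$ be the fraction of the mass of $j\neq i$ that it selects. Thus $\sum_{j\ne i}a_jw_{ji}=1-y_i$. Put
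$$\Gamma=V^{1/3},\qquad R_j=\sum_{i\ne j\text{ alive}}y_iw_{ji},\qquad\lambda_j=\max\{1,R_j/\Gamma\}.$$
In continuous time, center $j$ *fires* at rate $a_j\lambda_j$. It then becomes, or stays, open. At the same moment, each alive $i\ne j$ is discarded independently with probability $w_{ji}/\lambda_j$.

The output is the open set once nothing is alive. Each alive center is opened or discarded at rate at least $y_i+(1-y_i)=1$. The total firing rate is at most $m^2$, so the expected number of firings is polynomial.

*Cost.* Fix $z$, and write $d_i=d(z,i)$ and $x=x_z$. Let $\rho$ be the distance from $z$ to the open set. Define
$$\Psi=\sum_{i\text{ alive}}x_i\min\{\rho,2d_i\}+\sum_{i\text{ not alive}}x_i\,\rho .$$
Initially $\Psi\le2c_z$, and at the end $\Psi=d(z,S)$. It suffices to show that $\Psi$ has nonpositive drift.

Let $I=\{i\text{ alive}:2d_i<\rho\}$, $s=x(I)$ and $\bar d=\sum_{i\in I}x_id_i$. Then $\Psi=(1-s)\rho+2\bar d$. For $i\in I$, define the nonnegative, nondecreasing function
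$$\phi_i(t)=\min\{\rho-2d_i,\ (t-d_i)^+\}.$$
When $j$ fires, the change in $\Psi$ has two upper bounds.

- It is at most $d_j-\Psi$, because the new $\Psi$ is at most the new $\rho$.
- It is at most the sum of $x_i\phi_i(d(i,j))$ over the newly discarded $i\in I$. Only those terms can increase, and the new $\rho$ is at most $\min\{\rho,d_i+d(i,j)\}$.

Each $j\in I$ fires at rate at least $x_j$. Apply the first bound to a portion $x_j$ of that rate, and the second bound to all remaining firings. Since the second bound is nonnegative, the drift is at most
$$\bar d-s\Psi+\sum_{i\in I}x_i\sum_{j\ne i}a_jw_{ji}\,\phi_i(d(i,j)).$$

The inner sum is the mean of $\phi_i(d(i,\cdot))$ over the unit of mass nearest to $i$, since $\phi_i(0)=0$. It is at most the mean over any other unit of $a$-mass. Take mass $x_j$ at each $j\in I$ and mass $1-s$ at an open center. Because $\phi_i(d(i,j))\le d_j$, the inner sum is at most $\bar d+(1-s)(\rho-2d_i)$. The drift is therefore at most
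$$\bar d-s\bigl((1-s)\rho+2\bar d\bigr)+s\bar d+(1-s)(s\rho-2\bar d)=-(1-s)\bar d\le0 .$$

*Size.* The total mass $\sum_ja_j$ starts at no more than $y(F)+1$ and ends at $|S|$. At time $t$, let
$$V_t=\sum_{i\text{ alive}}y_i(1-y_i)=\sum_ja_j(1-a_j)=\sum_ja_jR_j .$$
Each center is alive for expected time at most 1, so $\mathbb E\int_0^\infty V_t\,dt\le V$.

A firing of $j$ adds mass $1-a_j$. The mass it discards has mean $R_j/\lambda_j\le\Gamma$ and, by independence, second moment at most $(\Gamma+1)R_j/\lambda_j$. Using $\lambda_j\le1+R_j/\Gamma$, the total mass has drift
$$\sum_ja_j\lambda_j(1-a_j)-V_t\le V_t/\Gamma .$$
Its squared jumps accumulate at expected rate at most $V_t+V_t/\Gamma+(\Gamma+1)V_t\le4\Gamma V_t$. Its martingale part thus has variance at most $4\Gamma V$. Hence
$$\mathbb E\,(|S|-y(F))^+\le1+V/\Gamma+2\sqrt{\Gamma V}\le4V^{2/3}.\qquad∎$$

#### 3.1.3 Analysis of the Measure Subroutine

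Every function $g:2^F\to[0,1]$ gives a lower bound on cost that is linear in the solution:
$$\bigl\langle g(A)\,(1-|A\cap O|)\bigr\rangle\le f(O)\qquad\text{for all nonempty }O\subseteq F.\tag{5}$$
For $g(A)=\mathbf 1\{y(A)<1\}$, this linear function takes the value $\mathrm{LP}(y)$ at $y$. We approximate that choice of $g$ by a combination of functions $e_S$ with $S$ feasible. The first ingredient is a polynomial threshold.

**Lemma 3.5.** *For each $\theta\in(0,1]$ there is a polynomial $P$, depending only on $\varepsilon$ and $\theta$, with the following property. For every integer $s\ge2/\varepsilon^2$, the function $G_s(u)=P(u)^2(1-\theta u/s)^s$ satisfies, on $[0,s/\theta]$,*
$$0\le G_s\le1,\qquad G_s(u)\ge1-\varepsilon^2\ \text{ if }u\le1,\qquad(u-1)G_s(u)\le\varepsilon^2 .$$

*Proof.* Let $\delta=\min\{\theta,\varepsilon^2/8\}$. Let $H$ equal $1-\delta$ on $[0,1]$, vanish on $[1+\delta,\infty)$, and be linear in between. Apply Theorem 2.5 to $H(u)e^{\theta u/4}$ with $a=\theta/4$. This gives a polynomial $P$ such that $p(u)=P(u)e^{-\theta u/2}$ satisfies
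$$|p(u)-H(u)|\le\delta e^{-\theta u/4}\qquad\text{for all }u\ge0.$$
It follows that $p^2\le1$, that $p^2\ge1-4\delta$ on $[0,1]$, and that $(u-1)p(u)^2\le\max\{\delta,\delta^2/\theta\}=\delta$.

On $[0,s/\theta]$ we have $0\le G_s\le p^2$. On $[0,1]$, the inequality $(1-t/s)^s\ge e^{-t}(1-t^2/s)$ gives $G_s\ge(1-1/s)p^2\ge1-\varepsilon^2$. ∎

**Lemma 3.6.** *For each $\theta\in(0,1]$ there are constants $h_0$ and $C$, depending only on $\varepsilon$ and $\theta$, such that the following holds. Suppose that*

- *$y\in[0,1]^F$ has entries that are multiples of $1/m$, and $y(F)\ge1$;*
- *$Q\subseteq F$ is nonempty;*
- *$h\ge h_0$ is an integer with $y(F\setminus Q)\le h/(2\theta)$.*

*Let $\Lambda\ge(m+h)^C$. Using only $y$, $Q$, $h$ and the distances in $F$, a procedure $\mathrm{Measure}(y,Q,h)$ computes at most $\Lambda$ samplable random sets $\mathcal S_j$ and vectors $a_j\in\mathbb R^F$ with $\sum_j\|a_j\|_1\le\Lambda$. For every $\mu$, writing $U=\mathrm{LP}(y)+f(Q)$:*

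*(a) Every outcome $S$ of every $\mathcal S_j$ satisfies $1\le|S|\le|Q|+h$ and $f(S)\le\Lambda U$.*

*(b) The vector $v=\sum_ja_jf(\mathcal S_j)$ is nonnegative, and every nonempty $O\subseteq F$ satisfies*
$$v\cdot(\mathbf 1_O-y)\ge\mathrm{LP}(y)-f(O)-13\varepsilon U .$$

*Proof.* Let $\ell=\deg P$, $L=\lceil2/\varepsilon^2\rceil$ and $h_0=2(2\ell+L+4)$. For $W\subseteq Q$, put $s_W=\lceil h/2\rceil+|Q\setminus W|$. Then $s_W\ge2/\varepsilon^2$ and $y(F\setminus W)\le s_W/\theta$. So Lemma 3.5 applies to $G_{s_W}(y(A))$ whenever $A\cap W=\emptyset$.

*Step 1: the function $g$.* Order $Q$ by nondecreasing $c_b$. For $b\in Q$, let
$$W_b=\{b'\in Q\setminus\{b\}:\ b'\text{ precedes }b,\ \text{ or }\ d(b,b')>c_{b'}/\varepsilon\}.$$
Call $b$ the *anchor* of $A$ if $b\in A$ and $A\cap W_b=\emptyset$. An anchor is the first element of $A\cap Q$, so each $A$ has at most one.

Choose $j_b$ in the support of $x_b$ with $d(b,j_b)=r_b$, and let
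$$\kappa_b(A)=\mathbf 1\{j_b\in A\}\,x_b(A)^L .$$
Define
$$g(A)=\begin{cases}G_{s_Q}(y(A))&\text{if }A\cap Q=\emptyset,\\ (1-\kappa_b(A))\,G_{s_{W_b}}(y(A))&\text{if }b\text{ is the anchor of }A,\\ 0&\text{otherwise.}\end{cases}$$
Then $0\le g\le1$. The factor $1-\kappa_b$ is exactly zero once $A$ contains the support of $x_b$. This keeps the small error of $G_s$ from accumulating over a long range of radii.

*Step 2: accuracy.* Fix $z$. Write $A_r=A(z,r)$, $u_r=y(A_r)$, $D_z=c_z+d(z,Q)$ and $\Delta=2D_z/\varepsilon$. We claim that
$$\int_0^1g(A_r)(1-u_r)\,dr\ge c_z-13\varepsilon D_z.\tag{6}$$

Let $b^*$ be a nearest point of $Q$ to $z$, so that $c_{b^*}\le D_z$. If $b$ is the anchor of $A_r$, then $b^*\in A_r$ and hence $b^*\notin W_b$. This gives $d(b,b^*)\le D_z/\varepsilon$, and so
$$d(z,b)\le\Delta,\qquad|r_b-r_z|\le\Delta.\tag{7}$$
By (2), it suffices to bound the integral of the loss $(1-u_r)^+-g(A_r)(1-u_r)$. There are three cases.

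**Case 1: $r<r_z$, and $A_r$ meets $Q$ but has no anchor.** Let $b$ be the first element of $A_r\cap Q$. Some later $b'\in A_r\cap Q$ satisfies
$$c_b\le c_{b'}<\varepsilon\,d(b,b')\le2\varepsilon r.$$
The closed balls of radius $2c_{b'}$ around $b$ and $b'$ are disjoint. By Markov's inequality, each has $y$-mass at least $1/2$. Hence $r_z\le r+2c_{b'}\le(1+4\varepsilon)r$, and so $r\in[(1-4\varepsilon)r_z,r_z)$. Since $1-u_r$ is nonincreasing, this case contributes at most $4\varepsilon c_z$.

**Case 2: $r<r_z$, and Case 1 does not apply.** The loss is at most $\varepsilon^2(1-u_r)$, plus $\kappa_b(A_r)(1-u_r)$ if there is an anchor $b$. The second term is at most $u_r^L(1-u_r)\le1/L\le\varepsilon^2$. It vanishes unless $j_b\in A_r$, which by (7) requires $r\ge r_b-\Delta\ge r_z-2\Delta$. This case contributes at most $\varepsilon^2(c_z+2\Delta)$.

**Case 3: $r\ge r_z$.** The loss is $g(A_r)(u_r-1)\le\varepsilon^2$. It vanishes unless either $r<d(z,Q)$, or $A_r$ has an anchor $b$ and omits part of the support of $x_b$. By (7), the latter requires $r<d(z,b)+r_b\le r_z+2\Delta$. This case contributes at most $\varepsilon^2(d(z,Q)+2\Delta)$.

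The three contributions sum to at most $4\varepsilon c_z+\varepsilon^2D_z+8\varepsilon D_z\le13\varepsilon D_z$, which proves (6).

Now define $v_i=\langle(1-e_i)\,g\rangle\ge0$. Then
$$v\cdot(\mathbf 1_O-y)=\bigl\langle g(A)(1-y(A))\bigr\rangle-\bigl\langle g(A)(1-|A\cap O|)\bigr\rangle .$$
Since $\mathbb E\,D_z=U$, inequalities (5) and (6) give the bound in (b).

*Step 3: expressing $v$ through costs.* For $W\subseteq Q$, write $G^W(A)=G_{s_W}(y(A\setminus W))$. Then
$$(1-e_i)\,g=(1-e_i)\Bigl[e_Q\,G^Q+\sum_{b\in Q}(1-e_b)\,e_{W_b}\,(1-\kappa_b)\,G^{W_b}\Bigr].\tag{8}$$
We expand the factors $1-\kappa_b$ and $G^W$.

Let $i_0=j_b$, and draw $i_1,\dots,i_L$ independently from $x_b$. Then $\kappa_b=\mathbb E\prod_{l=0}^L(1-e_{i_l})$, so
$$1-\kappa_b=\sum_{\emptyset\ne J\subseteq\{0,\dots,L\}}(-1)^{|J|+1}\,\mathbb E\,e_{\{i_l:\,l\in J\}}.\tag{9}$$

Next put $N=s_W/\theta$. Consider a draw that returns each $j\notin W$ with probability $y_j/N$, and nothing otherwise. Let $\Xi_t$ be the set returned by $t$ independent draws. Then
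$$\mathbb E\,e_{\Xi_t}(A)=\bigl(1-y(A\setminus W)/N\bigr)^t.$$
Writing $P(u)^2$ in powers of $1-u/N$ expresses $G^W$ as a combination of the functions $\mathbb E\,e_{\Xi_t}$ with $s_W\le t\le s_W+2\ell$. The coefficients are $O_{\varepsilon,\theta}(N^{2\ell})$.

Substitute both expansions into (8), using independent draws, and apply (1). This writes $v$ as $\sum_ja_jf(\mathcal S_j)$ with $O_{\varepsilon,\theta}(m^2)$ terms. Since $N\le(m+h)/\theta$, the number of terms and their total coefficient size are at most $(m+h)^C$ for a suitable $C$.

*Step 4: the sets are small and inexpensive.* A set arising from $W\in\{Q\}\cup\{W_b:b\in Q\}$ has size at most
$$|W|+(s_W+2\ell)+(L+1)+2=|Q|+\lceil h/2\rceil+2\ell+L+3\le|Q|+h .$$

Sets arising from the first term of (8) contain $Q$, so they cost at most $U$. A set $S$ arising from the term for $b$ contains $W_b$. Because $J$ is nonempty in (9), it also contains a point within $r_b$ of $b$. The integrand in (2) is at least $1/m$, so $r_b\le mc_b$.

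Take any $z$, with $b^*$ as before. If $b^*\in W_b$, then $d(z,S)\le D_z$. Otherwise $c_b\le c_{b^*}\le D_z$ and $d(b,b^*)\le D_z/\varepsilon$, which gives $d(z,S)\le(1+1/\varepsilon+m)D_z$. Taking expectations proves (a), after enlarging $C$ if necessary. ∎

#### 3.1.4 Correctness of Algorithm 1

**Proposition 3.7.** *Every query of Algorithm 1 is feasible. If all answers are $\tau$-accurate, the algorithm makes at most $q=m^{O_\varepsilon(1)}$ queries and returns a random feasible set $\mathcal S$ with $f(\mathcal S)\le\gamma_0\,\mathrm{opt}$, where $\gamma_0=2+O(\varepsilon)$.*

*Proof.* Every $y\in Y$ has $\sum_{i\in B}(1-y_i)\le K+h$, and passing to $\bar y$ adds total mass at most 1. Using (3), we obtain
$$\bar y(F)\le k-h+1,\qquad\sum_i\bar y_i(1-\bar y_i)\le4K,\qquad\bar y(F\setminus Q)\le3K\le\frac h{2\theta}.$$
Thus Lemmas 3.4 and 3.6 apply, and the sets produced by Measure have at most $|Q|+h=k$ centers.

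By Markov's inequality and (3), $\mathrm{Round}(\bar y,4K)$ exceeds $k$ centers with probability at most $\varepsilon$. The conditioned candidate can therefore be sampled by rejection, and it costs at most
$$2\,\mathrm{LP}(\bar y)/(1-\varepsilon).\tag{10}$$

Now assume the answers are accurate. The query bound follows from Lemmas 3.2 and 3.6. The final selection loses a factor of at most $(1+\tau)/(1-\tau)$, so it suffices to exhibit one good candidate. Take $K$ from Lemma 3.3.

If $K\le K_0$, apply that lemma with $h=0$. Then $O'$ is a neighbor of $B$, and so $f(B)\le f(O')/(1-\varepsilon)\le2\,\mathrm{opt}$.

If $K>K_0$, consider the corresponding pass of Step 2, with its $h$ and the set $O'$ from Lemma 3.3. The vector $y^*=\mathbf 1_{O'}$ lies in $Y$. Lemma 3.2 gives $f(Q_0)\le6f(O')\le12\,\mathrm{opt}$. The triangle inequality then gives
$$f(Q)\le2f(Q_0)+f(B)\le30\,\mathrm{opt}.$$
Call an iterate *good* if $\mathrm{LP}(\bar y)\le f(O')+14\varepsilon U$, where $U=\mathrm{LP}(\bar y)+f(Q)$. A good iterate has $\mathrm{LP}(\bar y)\le(1+O(\varepsilon))\,\mathrm{opt}$, so (10) supplies the required candidate.

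Suppose an iterate is not good. Then $U>0$. Since $v\ge0$ and $y\le\bar y$, Lemma 3.6(b) gives
$$v\cdot(y^*-y)\ge v\cdot(y^*-\bar y)>\varepsilon U.$$
The same lemma gives $\|\hat v-v\|_1\le\tau\Lambda^2U\le\varepsilon U/2$ and $\|\hat v\|_2\le2\Lambda^2U$. Hence $\hat v\ne0$ and
$$\frac{\hat v}{\|\hat v\|_2}\cdot(y^*-y)\ge\frac{\varepsilon}{4\Lambda^2}=\sigma .$$
The update therefore decreases $\|y-y^*\|_2^2$ by at least $\sigma^2$. This quantity starts at no more than $m$, so one of the $\lfloor m/\sigma^2\rfloor+1$ iterates is good. ∎

#### 3.1.5 Final Regret Analysis

*Proof of Theorem 3.1.* Feasibility follows from Proposition 3.7, and every subroutine runs in polynomial time. We work with costs divided by $n$.

A query costs at most $\Upsilon+1$, whether or not it terminates. Every epoch therefore costs at most
$$q(\Upsilon+1)+X+1\le(1+\varepsilon)X.$$
Let $T_0=(1-\varepsilon)X/(\gamma_0\,\mathrm{opt})$, with $T_0=\infty$ if $\mathrm{opt}=0$. Call an epoch *long* if it lasts at least $T_0$ rounds. An epoch that never ends is long.

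We show that, given the past, an epoch is long with probability at least $1-2\varepsilon$. By Theorem 2.4 and a union bound, some query returns an inaccurate answer with probability at most $\varepsilon$. If none does, then either a query of mean zero runs forever, or Step 2 begins with a candidate of cost at most $\gamma_0\,\mathrm{opt}$.

If $\mathrm{opt}=0$, that step never ends. Otherwise, the cost of $\lfloor T_0\rfloor$ independent plays has mean at most $(1-\varepsilon)X$ and variance at most $X$. By Chebyshev's inequality, it reaches $X$ with probability at most $1/(\varepsilon^2X)\le\varepsilon$.

Among the epochs begun by round $T$, at most $T/T_0+1$ are long. The expected number of epochs begun is thus at most $(T/T_0+1)/(1-2\varepsilon)$. The expected cost of the first $T$ rounds is at most
$$\frac{(1+\varepsilon)X}{1-2\varepsilon}\Bigl(\frac T{T_0}+1\Bigr)\le\frac{(1+\varepsilon)\,\gamma_0}{(1-\varepsilon)(1-2\varepsilon)}\,T\cdot\mathrm{opt}+2X .$$
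Multiplying by $n$ and using $X=m^{O_\varepsilon(1)}$ completes the proof. ∎

## 4 Application to Adversarial Points

Lemmas 3.4 and 3.6 hold for all $\mu$ at once. Stationarity was essential only in using local search to make room, and a few extra centers can replace that step. In this section $Z_t$ may depend arbitrarily on earlier rounds, but not on the learner's random choices in round $t$.

**Theorem 4.1.** *There is a bandit algorithm that opens at most $(1+\varepsilon)k+O_\varepsilon(1)$ centers and takes time $m^{O_\varepsilon(1)}$ per round. For every $T$ and every fixed set $O$ of $k$ centers, it satisfies*
$$\mathbb E\sum_{t\le T}\mathsf{Cost}(S_t,Z_t)\le(2+O(\varepsilon))\,\mathbb E\sum_{t\le T}\mathsf{Cost}(O,Z_t)+n\,m^{O_\varepsilon(1)} .$$

*Proof.* Let $f_t$ and $\mathrm{LP}_t$ refer to the uniform distribution on the entries of $Z_t$. Take $\theta=\varepsilon/8$. Choose $h=\lceil\varepsilon k/2\rceil+O_\varepsilon(1)$ large enough that $h\ge h_0$ and $4(k+1)^{2/3}\le\varepsilon h$. Put
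$$\Lambda=\lceil(m+h)^C\rceil,\qquad p=\varepsilon/\Lambda,\qquad\sigma=\varepsilon^2/\Lambda^6 .$$
The learner maintains $y_t\in Y=\{y\in[0,1]^F:y(F)=k\}$. In round $t$ it proceeds as follows.

1. Round $y_t$ up to multiples of $1/m$, obtaining $\bar y_t$. Draw $Q_t$ from $\mathrm{Round}(\bar y_t,k+1)$, conditioned on $|Q_t|\le k+h$.
2. Run $\mathrm{Measure}(\bar y_t,Q_t,h)$. This is allowed because $\bar y_t(F)\le k+1\le h/(2\theta)$. Pad the output to exactly $\Lambda$ pairs with copies of $(0,Q_t)$.
3. With probability $1-p$, play $Q_t$ and set $\hat v_t=0$. Otherwise choose $j$ uniformly, play $S_t\sim\mathcal S_j$, and set $\hat v_t=(\Lambda/p)f_t(S_t)\,a_j$.
4. Let $y_{t+1}$ be the projection of $y_t+\sigma\hat v_t$ onto $Y$.

Every set played has at most $k+2h$ centers.

Condition on the past and on $Z_t$, and let $L_t=\mathrm{LP}_t(\bar y_t)$. As in (10), $\mathbb Ef_t(Q_t)\le2L_t/(1-\varepsilon)$. Hence $U_t=L_t+f_t(Q_t)$ has mean at most $4L_t$. Lemma 3.6, together with $y_t\le\bar y_t$ and $f_t\le1$, gives
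$$\mathbb Ef_t(S_t)\le\Bigl(\frac2{1-\varepsilon}+4\varepsilon\Bigr)L_t,\qquad\mathbb E\|\hat v_t\|_2^2\le\frac{4\Lambda^6}\varepsilon L_t,$$
$$\mathbb E\,\hat v_t\cdot(\mathbf 1_O-y_t)\ge(1-52\varepsilon)L_t-f_t(O).$$
Telescoping $\|y_t-\mathbf 1_O\|_2^2$, as in [15], gives
$$\sum_{t\le T}\hat v_t\cdot(\mathbf 1_O-y_t)\le\frac m{2\sigma}+\frac\sigma2\sum_{t\le T}\|\hat v_t\|_2^2 .$$
Taking expectations,
$$(1-54\varepsilon)\,\mathbb E\sum_{t\le T}L_t\le\mathbb E\sum_{t\le T}f_t(O)+\frac m{2\sigma}.$$
Combine this with the bound on $\mathbb Ef_t(S_t)$ and multiply by $n$. ∎

## 5 Discussion

For $k$-median, these results answer the question of [2] about auxiliary potentials. The LP value is never observed, yet it can be minimized accurately enough to pass the locality gap of swap neighborhoods. They do not give a conversion for arbitrary potentials.

The algorithm is not practical as stated. The exponent of $m$ depends on the degree in Lemma 3.5, which we have not bounded explicitly. Unlike local search, the algorithm also uses the distances between candidates and sometimes opens fewer than $k$ centers.

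Two questions remain. The first is whether bandit feedback permits a factor below 2 in polynomial time, possibly down to the hardness bound $1+2/e$ of [9]. The second is whether Theorem 4.1 holds without the extra centers.
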